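# Masking Is Necessary: A Characterization of Private to Non-Private Reductions

Claude

*Autonomous unpublished manuscript*

We determine the metric spaces in which private estimation reduces to non-private estimation. Arbas, Ashtiani & Liaw obtained such a reduction for Gaussian mixtures from a masking mechanism, a randomized map that makes nearby parameters indistinguishable. We prove a converse for every separable metric space: all solvable estimation problems can be solved with $(\varepsilon,\delta)$-differential privacy if and only if the space has masking mechanisms, and this holds if and only if it contains no expanders at arbitrarily small scales. Thus either $O(\log(1/\delta)/\varepsilon)$ blackbox calls privatize every estimator, or some solvable problem has no private estimator at any sample size. The same criterion decides each individual problem whose parameter is stable under mixtures. In particular, it characterizes the classes of real-valued linear queries that can be released privately. Our converse loses a tower function in the scale, and we show that this loss is unavoidable.

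## 1 Introduction

In a statistical estimation problem we receive independent samples from an unknown distribution $P$ and must approximate a parameter $\theta(P)$ that lies in a metric space $(\mathcal Y,\mathrm{dist})$. The parameter may be a mean, a density, a table of query answers, or the components of a mixture. A long line of work seeks to add differential privacy (DP) [DMNS06] to existing estimators without redesigning them.

Arbas, Ashtiani & Liaw [AAL23], building on Ashtiani & Liaw [AL22], found a sufficient condition that depends only on $\mathcal Y$. A *masking mechanism* moves each point of $\mathcal Y$ by a small random amount, in such a way that any two sufficiently close points become indistinguishable. Given one, their private populous estimator privatizes any sufficiently accurate estimator. They constructed a masking mechanism for Gaussian Mixture Models (GMMs), and so reduced private learning of unbounded GMMs to non-private learning.

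Masking looks much more demanding than privacy. A private estimator may use any number of samples, and only has to hide the replacement of one of them. A masking mechanism sees a single point, and has to hide every small movement of that point. Moreover, two distributions with nearby parameters can have disjoint supports, so privacy gives no direct relation between the outputs on them.

> For which parameter spaces can every non-private estimator be replaced by a private one? Is masking needed, or is it a limitation of one framework?

We answer both questions. The only obstruction is an *expander*: a reversible random walk in $\mathcal Y$ that takes tiny steps, yet leaves every set of some fixed diameter with constant probability per step. We call $\mathcal Y$ *non-expanding* if it does not contain such walks with arbitrarily small steps (Definition 2.1). The precise statement is Theorem 6.1.

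**Theorem 1.1 (Characterization of Reductions, Informal).** *For a separable metric space $\mathcal Y$, the following are equivalent.*

- *Every estimation problem in $\mathcal Y$ that is solvable without privacy is solvable with privacy, by some algorithm and with some finite sample size.*
- *There is a blackbox reduction that makes $O(\log(1/\delta)/\varepsilon)$ calls to the non-private estimator, at an accuracy independent of $\varepsilon$ and $\delta$.*
- *$\mathcal Y$ has masking mechanisms.*
- *$\mathcal Y$ is non-expanding.*

Theorem 1.1 concerns all problems with a given parameter space. Often only one problem is of interest.

> Does the geometry of the parameter space decide whether a given problem can be solved privately?

It does, provided that mixing distributions with nearby parameters gives a nearby parameter. This covers means in any norm, distribution functions, and minimizers of Lipschitz strongly convex risks. See Theorem 6.3 and Corollary 6.4.

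**Theorem 1.2 (Individual Problems, Informal).** *A solvable problem that is stable under mixtures is privately solvable if and only if its set of parameters is non-expanding. In particular, a class $\mathcal F$ of $[0,1]$-valued queries on a countable domain can be released privately if and only if the distance $d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|\mathbb E_Pf-\mathbb E_Qf|$ is non-expanding.*

Both theorems rest on a quantitative converse to the framework of [AAL23]. See Corollary 4.4 and Theorem 5.1.

**Theorem 1.3 (From Privacy to Masking, Informal).** *Suppose a private algorithm can locate any cluster of $t$ points of diameter $r$ to within distance $\alpha$. Then there is a masking mechanism with error $O(\alpha+r)$ for points at distance $r/\mathrm{twr}(O(t))$, where $\mathrm{twr}$ is the tower function. The height of the tower is optimal up to logarithmic factors.*

Our results are information-theoretic. We make no claim about running time in general spaces.

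### 1.1 Related Work

**Private to Non-private Reductions.** The frameworks of [AL22; AAL23] combine subsample-and-aggregate [NRS07] with propose-test-release [DL09]. Hopkins et al. [HKMN23] instead start from a robust estimator. These works give sufficient conditions, and Bun et al. [BKMS24] asked how far such general methods can go. Recently, Afzali et al. [AABKLMS26] proved that every class of distributions that is learnable in total variation distance is privately learnable. There the parameter is the data distribution itself. We allow any parameter and any metric, and give a condition that is also necessary.

**Rounding and Replicability.** Obtaining privacy from shared randomized rounding and a private vote is a standard idea [GKM21; ILPS22; BGHILPSS23], and our upper bound is an instance of it. Conversely, private algorithms can be made replicable [BGHILPSS23], and Hopkins et al. [HIKLY24] relate replicable mean estimation in $\mathbb R^d$ to tilings of small surface area. Replicability compares two samples from one distribution, whereas masking compares all pairs of nearby parameters. Section 5 shows that in general spaces the passage from privacy to masking must cost a tower function.

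**Lower Bounds and Query Release.** Two main sources of lower bounds for approximate DP are fingerprinting codes [BUV14] and the interior point problem [BNSV15]. Nissim, Stemmer & Vadhan [NSV16] used the latter to prove hardness of locating a cluster of near-optimal radius. In our setting the radius is known, which makes the task easy on the line.

For binary classes, finite Littlestone dimension characterizes both private learning [ALMM19; BLM20b] and private query release [BLM20a; GGKM21]. The characterization of learning fails for partial classes [RG26]. For real-valued queries there are geometric bounds for finite workloads [NTZ13; BBNS19], but we know of no earlier criterion for finite sample complexity over infinite classes.

**Amenability.** Non-expansion is a small-scale version of uniform local amenability [BNSWW13]. For spaces of bounded geometry, that condition is equivalent to Yu's Property A [Yu00; Sak14; Ele21]. The lemmas of Section 2 adapt familiar duality arguments from this area, and our use of long random walks follows Kesten [Kes59]. The new implication is from differential privacy to non-expansion.

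### 1.2 Preliminaries

Throughout, $(\mathcal Y,\mathrm{dist})$ is a nonempty separable pseudometric space with its Borel $\sigma$-algebra, and randomized algorithms are Markov kernels. We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. We set $\mathrm{twr}(0)=1$ and $\mathrm{twr}(j+1)=2^{\mathrm{twr}(j)}$, and $\log^*$ is the inverse of $\mathrm{twr}$.

**Definition 1.4** (Estimation Problem). An *estimation problem in $\mathcal Y$* is a family $\mathcal P$ of distributions on a measurable space $\mathcal X$ together with a map $\theta\colon\mathcal P\to\mathcal Y$. An estimator $\mathcal A\colon\mathcal X^n\to\mathcal Y$ is *$(\alpha,\beta)$-accurate* if
$$\mathbb P_{D\sim P^n}[\mathrm{dist}(\mathcal A(D),\theta(P))>\alpha]\le\beta\qquad\text{for all }P\in\mathcal P.$$
The problem is *solvable* if it has an $(\alpha,\beta)$-accurate estimator for all $\alpha,\beta>0$.

### 1.3 Differential Privacy Basics

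Distributions $Q,Q'$ are *$(\varepsilon,\delta)$-indistinguishable* if $Q(E)\le e^\varepsilon Q'(E)+\delta$ and $Q'(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. An algorithm is *$(\varepsilon,\delta)$-DP* if its output distributions on any two inputs that differ in one entry are $(\varepsilon,\delta)$-indistinguishable.

**Definition 1.5** (Private Solvability). A problem is *privately solvable* if for all $\alpha,\beta,\varepsilon,c\in(0,1)$ there are an integer $n$ and an $(\alpha,\beta)$-accurate, $(\varepsilon,c/n^2)$-DP estimator on $n$ samples.

The mild requirement on $\delta$ makes our lower bounds stronger. Our upper bounds have logarithmic dependence on $1/\delta$.

**Definition 1.6** (Masking Mechanism [AL22; AAL23]). A randomized map $\mathcal B\colon\mathcal Y\to\mathcal Y$ is a *$(\gamma,\varepsilon,\delta)$-masking mechanism* if $\mathcal B(y)$ and $\mathcal B(y')$ are $(\varepsilon,\delta)$-indistinguishable whenever $\mathrm{dist}(y,y')\le\gamma$. It is *$(\alpha,\beta)$-concentrated* if $\mathbb P[\mathrm{dist}(\mathcal B(y),y)>\alpha]\le\beta$ for all $y$.

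An *interior point* of $a\in[N]^t$ is an integer $m$ with $\min a\le m\le\max a$.

**Theorem 1.7** ([BNSV15]). *There is an absolute constant $C_0\in\mathbb N$ with the following property. For $t\ge1$ and $N=\mathrm{twr}(C_0t)$, no $(0.1,1/(50t^2))$-DP algorithm finds an interior point of every $a\in[N]^t$ with probability at least $3/4$.*

### 1.4 Techniques

The main task is to show that a private algorithm cannot locate clusters in an expander. We run the random walk of the expander and mark $N$ widely spaced times. The steps are so small that the whole trajectory is one cluster. Any $t$ of the marked points therefore form a valid input.

We first show that some input from an earlier part of the walk and some input from a later part have output distributions that overlap on accurate answers. Otherwise, likelihood comparisons would recover an interior point of the chosen times, contradicting Theorem 1.7. The overlap is tiny, about $N^{-3t}$, but it does not depend on the spacing between the marked times.

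We then bound the same overlap from above. If an answer $z$ is accurate, the walk stays in a ball around $z$ throughout the gap between the two inputs. By the Markov property, the overlap is controlled by a power of the transition operator restricted to that ball. Expansion makes this power decay exponentially in the spacing, and a large spacing gives a contradiction. The argument uses no bound on the degree of the expander or on the number of possible answers.

Once expanders are excluded, the minimax theorem gives a random partition of $\mathcal Y$ that rarely separates close points. This partition supplies both the masking mechanism and the reduction.

## 2 Expanders and Masking

In this section we define the obstruction and show that it is dual to masking.

**Definition 2.1** (Expander). Let $V\subseteq\mathcal Y$ be finite. Let $w$ be a symmetric probability distribution on $V\times V$, supported on pairs at distance at most $\gamma$, and let $\pi$ be its marginal. We call $w$ a *$(\gamma,\alpha,h)$-expander* if
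$$w\big(S\times(V\setminus S)\big)\ge h\,\pi(S)\qquad\text{for every }S\subseteq V\text{ with }\operatorname{diam}S\le\alpha.$$
The space $\mathcal Y$ is *non-expanding* if for all $\alpha,h>0$ there is $\gamma>0$ such that $\mathcal Y$ contains no $(\gamma,\alpha,h)$-expander. Otherwise it is *expanding*.

We always discard the points with $\pi(v)=0$. Taking $S$ to be a singleton shows that $h\le1$. An expander remains an expander if $\gamma$ is increased or $\alpha$ is decreased.

The proofs of the next two lemmas are in Appendix B.

**Lemma 2.2.** *If $\mathcal Y$ has an $(\alpha,\beta)$-concentrated $(\gamma,\varepsilon,\delta)$-masking mechanism, then every $(\gamma,2\alpha,h)$-expander in $\mathcal Y$ satisfies $h(1-\beta)\le e^\varepsilon-1+\delta+\beta$.*

In the other direction we obtain masking of a particularly useful form.

**Definition 2.3** (Rounding). A *$(\gamma,\alpha,\eta)$-rounding* is a random map $\rho\colon\mathcal Y\to\mathcal Y$, jointly measurable and with values in a fixed countable set, such that:

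1. $\mathrm{dist}(\rho(y),y)\le\alpha$ for all $y$, with probability one;
2. $\mathbb P[\rho(y)\ne\rho(y')]\le\eta$ whenever $\mathrm{dist}(y,y')\le\gamma$.

Such a rounding is an $(\alpha,0)$-concentrated $(\gamma,0,\eta)$-masking mechanism.

**Lemma 2.4.** *If $\mathcal Y$ contains no $(3\gamma,\alpha,h)$-expander, then it has a $(\gamma,\alpha+\gamma,2h)$-rounding.*

## 3 A Reduction from Rounding

A rounding makes nearby estimates equal, after which a private vote suffices. We use the following standard test, whose proof is in Appendix C.

**Lemma 3.1.** *For $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$ there is $t_0(\varepsilon,\delta)=O(\log(1/\delta)/\varepsilon)$ with the following property. For every $t\ge t_0$ there is an $(\varepsilon,\delta)$-DP algorithm $\mathrm{Maj}_{\varepsilon,\delta}$ on $t$ inputs from a countable set that returns one of its inputs or $\bot$. If at least $3t/4$ of the inputs equal $z$, it always returns $z$.*

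---
**Algorithm 1** Round and Vote

**Input:** $tm$ samples, where $t=t_0(\varepsilon,\delta)$; an estimator $\mathcal A\colon\mathcal X^m\to\mathcal Y$; a rounding of $\mathcal Y$.

1. Split the samples into blocks $D_1,\dots,D_t$ of size $m$, and let $Y_i\leftarrow\mathcal A(D_i)$.
2. Draw one map $\rho$ from the rounding, independently of the data.
3. Return $\mathrm{Maj}_{\varepsilon,\delta}(\rho(Y_1),\dots,\rho(Y_t))$, replacing $\bot$ by a fixed point of $\mathcal Y$.

---

**Theorem 3.2.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. If $\mathcal A$ is $(\gamma,\beta/8)$-accurate and $\rho$ is a $(\gamma,\alpha,\beta/8)$-rounding, then Algorithm 1 is $(\alpha,\beta)$-accurate.*

*Proof.* For fixed $\rho$, a sample affects only one input of $\mathrm{Maj}$, which gives privacy. For each $i$ we have $\mathbb P[\rho(Y_i)\ne\rho(\theta(P))]\le\beta/4$. By Markov's inequality, with probability at least $1-\beta$ this happens for at most $t/4$ indices. The output is then $\rho(\theta(P))$, which is within $\alpha$ of $\theta(P)$. □

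## 4 Privacy Excludes Expanders

We now prove our main technical result. It concerns the following task.

**Definition 4.1** (Aggregator). A *$(t,r,\alpha)$-aggregator* for $V\subseteq\mathcal Y$ is a randomized map $\mathcal M\colon V^t\to\mathcal Y$ such that
$$\operatorname{diam}\{y_1,\dots,y_t\}\le r\quad\Longrightarrow\quad\mathbb P[\mathrm{dist}(\mathcal M(y_1,\dots,y_t),y_1)\le\alpha]\ge0.9.$$
We call it *private* if it is $(0.1,1/(50t^2))$-DP.

**Theorem 4.2.** *There is an absolute constant $C\in\mathbb N$ with the following property. If $V$ has a private $(t,r,\alpha)$-aggregator, then every $(\gamma,2(\alpha+r),h)$-expander in $V$ satisfies*
$$\gamma\ge\frac{rh^2}{\mathrm{twr}(Ct)}.$$

We begin with the overlap between earlier and later inputs. For $a,b\in[N]^t$, write $a\prec b$ if $\max a<\min b$.

**Lemma 4.3.** *Let $N=\mathrm{twr}(C_0t)$. Consider a $(0.1,1/(50t^2))$-DP algorithm whose output on $a\in[N]^t$ has density $p_a$ with respect to a measure $\nu$. Let $G$ be a set with $\int_Gp_a\,d\nu\ge0.9$ for all $a$. Then there are $a\prec b$ such that*
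$$\int_G\min\{p_a,p_b\}\,d\nu\ge0.1\,N^{-t}.$$

*Proof.* For $m\in[N+1]$ and an output $z$, define
$$L_m(z)=\max\{p_a(z):\max a<m\},\qquad R_m(z)=\max\{p_a(z):\min a\ge m\},$$
with $L_1=R_{N+1}=0$. Let $m=m(z)$ be the largest element of $[N]$ for which $L_m(z)\le R_m(z)$. Then also $R_{m+1}(z)\le L_{m+1}(z)$.

Suppose that $m(z)$ is not an interior point of $a$.

- If $m>\max a$, then $p_a(z)\le L_m(z)\le R_m(z)=p_b(z)$ for some $b\succ a$.
- If $m<\min a$, then $p_a(z)\le R_{m+1}(z)\le L_{m+1}(z)=p_b(z)$ for some $b\prec a$.

Hence the algorithm that draws $z\sim p_a$ and returns $m(z)$ fails to find an interior point with probability at most
$$0.1+\sum_{b\,:\,b\prec a\text{ or }b\succ a}\ \int_G\min\{p_a,p_b\}\,d\nu.$$
If the lemma were false, this would be at most $0.2$ for every $a$. The map $z\mapsto m(z)$ does not depend on the input, so the algorithm is $(0.1,1/(50t^2))$-DP. This contradicts Theorem 1.7. □

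*Proof of Theorem 4.2.* Let $w$ be the expander, with marginal $\pi$, and let $\mathcal M$ be the aggregator. We may assume that $V$ is the support of $\pi$. Put $N=\mathrm{twr}(C_0t)$ and $\ell=\lfloor r/(N\gamma)\rfloor$. We will show that
$$\ell\le2h^{-2}\ln(10N^{3t}).\tag{1}$$
This suffices, because it gives
$$rh^2/\gamma\le Nh^2(\ell+1)\le N\big(1+2\ln(10N^{3t})\big)\le\mathrm{twr}(Ct)$$
for a suitable $C$. We may assume that $\ell\ge1$.

Let $W_0,\dots,W_{N\ell}$ be the stationary Markov chain with transition matrix $K(y,y')=w(y,y')/\pi(y)$. Its trajectory has diameter at most $N\ell\gamma\le r$. For $a\in[N]^t$, put $W[a]=(W_{a_1\ell},\dots,W_{a_t\ell})$.

Let $\nu$ be the sum of the laws of $\mathcal M(u)$ over the finitely many $u\in V^t$, and let $p(u,\cdot)$ be the density of $\mathcal M(u)$ with respect to $\nu$. For $z\in\mathcal Y$, let
$$S_z=\{v\in V:\mathrm{dist}(v,z)\le\alpha+r\}.$$
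This set has diameter at most $2(\alpha+r)$.

**Lower bound on the overlap.** Fix a trajectory, and let $G_W$ be the set of $z$ for which $S_z$ contains the whole trajectory. The algorithm $a\mapsto\mathcal M(W[a])$ is $(0.1,1/(50t^2))$-DP. On every input, its output lies in $G_W$ with probability at least $0.9$. Since $\sqrt{xy}\ge\min\{x,y\}$, Lemma 4.3 gives
$$\sum_{a\prec b}\int_{G_W}\sqrt{p(W[a],z)\,p(W[b],z)}\,d\nu(z)\ge0.1\,N^{-t}.$$
Take the expectation over the trajectory. The sum has at most $N^{2t}$ terms, so there is a fixed pair $a\prec b$ with
$$I:=\mathbb E\int_{G_W}\sqrt{p(W[a],z)\,p(W[b],z)}\,d\nu(z)\ge0.1\,N^{-3t}.\tag{2}$$

**Upper bound on the overlap.** Let $i=\ell\max a$ and $j=\ell\min b$, so that $j-i\ge\ell$. Define
$$f_z(v)=\mathbb E\big[\sqrt{p(W[a],z)}\ \big|\ W_i=v\big],\qquad g_z(v)=\mathbb E\big[\sqrt{p(W[b],z)}\ \big|\ W_j=v\big].$$
Given $W_i,\dots,W_j$, the tuples $W[a]$ and $W[b]$ are independent. Their conditional laws depend only on $W_i$ and $W_j$, respectively. Also, $z\in G_W$ implies $W_i,\dots,W_j\in S_z$. Writing $K_S=\mathbf 1_SK\mathbf 1_S$, we obtain
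$$I\le\int\mathbb E\big[f_z(W_i)\,g_z(W_j)\,\mathbf 1\{W_i,\dots,W_j\in S_z\}\big]\,d\nu(z)=\int\big\langle f_z,K_{S_z}^{\,j-i}g_z\big\rangle_\pi\,d\nu(z).$$

By Cheeger's inequality (Fact A.1), each $K_{S_z}$ has norm at most $\sqrt{1-h^2}\le e^{-h^2/2}$ on $L^2(\pi)$. By Jensen's inequality and stationarity,
$$\int\|f_z\|_\pi^2\,d\nu(z)\le\mathbb E\int p(W[a],z)\,d\nu(z)=1,$$
and likewise for $g_z$. The Cauchy–Schwarz inequality now gives
$$I\le e^{-h^2\ell/2}\int\|f_z\|_\pi\|g_z\|_\pi\,d\nu(z)\le e^{-h^2\ell/2}.$$
Together with (2), this proves (1). □

Applying Lemma 2.4 with $h=\eta/2$ turns Theorem 4.2 into a construction of masking mechanisms.

**Corollary 4.4.** *Suppose every finite subset of $\mathcal Y$ has a private $(t,r,\alpha)$-aggregator. Then for every $\eta\in(0,1)$, the space $\mathcal Y$ has a $(\gamma,2\alpha+3r,\eta)$-rounding with $\gamma=r\eta^2/(13\,\mathrm{twr}(Ct))$.*

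Estimators need only be accurate on independent samples. The next lemma lets us use them as aggregators, and is proved in Appendix C.

**Lemma 4.5.** *Let $\mathcal A\colon\mathcal X^n\to\mathcal Y$ be $(1/20,1/(100n^2))$-DP. Let $V$ be finite, and let $(P_v)_{v\in V}$ be distributions on $\mathcal X$. Define $\mathcal M(y_1,\dots,y_n)$ by running $\mathcal A$ on $n$ independent samples from $\frac1n\sum_iP_{y_i}$. Then $\mathcal M$ is $(0.1,1/(50n^2))$-DP.*

## 5 The Tower Is Necessary

One might suspect that the tower in Theorem 4.2 comes only from our use of the interior point problem. Graphs of large girth show that it is inherent. We give graphs their shortest path metric.

**Theorem 5.1.** *Let $r$ be a sufficiently large integer, and let $G$ be a finite connected graph of girth greater than $30r$.*

1. *$G$ has a private $(t,r,r)$-aggregator with $t=\log^*r\cdot\mathrm{polylog}(\log^*r)$.*
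2. *If $G$ is 3-regular, it has no $(1,5r,1/4)$-rounding, and every private $(t,r,r)$-aggregator for $G$ has $t=\Omega(\log^*r)$.*

The proof is in Appendix D. The algorithm uses an interior point computation to select the size of a central subtree of the input, and then agrees on a random vertex of that subtree.

There are 3-regular graphs of arbitrarily large girth. Hence any function that replaces $\mathrm{twr}(Ct)$ in Corollary 4.4 must be $\Omega(r)$ at $t=\log^*r\cdot\mathrm{polylog}(\log^*r)$. This is a tower of height $t/\mathrm{polylog}(t)$.

## 6 Characterizing Private Estimation

We can now state and prove the formal version of Theorem 1.1.

**Theorem 6.1** (Characterization of Reductions). *For a separable pseudometric space $\mathcal Y$, the following are equivalent.*

1. *Every solvable estimation problem in $\mathcal Y$ is privately solvable.*
2. *$\mathcal Y$ is non-expanding.*
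3. *For all $\alpha,\eta>0$ there is a $(\gamma,\alpha,\eta)$-rounding for some $\gamma>0$.*
4. *For all $\alpha,\beta,\varepsilon,\delta>0$ there is an $(\alpha,\beta)$-concentrated $(\gamma,\varepsilon,\delta)$-masking mechanism for some $\gamma>0$.*
5. *For all $\alpha,\beta>0$ there is $\gamma>0$ such that the following holds for all $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. For any problem in $\mathcal Y$, a $(\gamma,\beta/8)$-accurate estimator on $m$ samples can be turned into an $(\alpha,\beta)$-accurate $(\varepsilon,\delta)$-DP estimator, using $O(\log(1/\delta)/\varepsilon)$ blackbox calls and $O(m\log(1/\delta)/\varepsilon)$ samples.*

*Proof.* Lemma 2.4 gives $(2)\Rightarrow(3)$. Roundings are masking mechanisms, so $(3)\Rightarrow(4)$, and Lemma 2.2 gives $(4)\Rightarrow(2)$. Theorem 3.2 gives $(3)\Rightarrow(5)$. In (5), the sample size $n$ satisfies $\delta n^2\to0$ as $\delta\to0$, so $(5)\Rightarrow(1)$.

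It remains to prove $(1)\Rightarrow(2)$. Suppose that $\mathcal Y$ is expanding. Then there are $\alpha_0\in(0,1)$ and $h>0$ such that $\mathcal Y$ contains a $(\gamma,\alpha_0,h)$-expander for every $\gamma>0$. For $j\ge1$, put $r_j=\alpha_0/(8j)$, and choose such an expander on a set $V_j$ with step length
$$\gamma_j<r_jh^2/\mathrm{twr}(Cj).$$

**The hard problem.** Fix an ordering of each $V_j$, and let $\mathcal X$ be the disjoint union of the sets $V_j$. Let $\mathcal P_j$ consist of the empirical distributions of the tuples in $V_j^{\,j}$ of diameter at most $r_j$. Let $\mathcal P=\bigcup_j\mathcal P_j$, and let $\theta(P)$ be the least point of the support of $P$.

**The problem is solvable.** Draw $m$ samples and return the least one. On $\mathcal P_j$ the error is always at most $r_j$. Every atom has mass at least $1/j$, so the error is zero with probability at least $1-e^{-m/j}$. If $r_j>\alpha$ then $j<\alpha_0/(8\alpha)$. Hence $m=\lceil(\alpha_0/(8\alpha))\ln(1/\beta)\rceil$ samples give $(\alpha,\beta)$-accuracy on all of $\mathcal P$.

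**The problem is not privately solvable.** Suppose $\mathcal A$ uses $n$ samples, is $(\alpha_0/8,0.1)$-accurate, and is $(1/20,1/(100n^2))$-DP. Apply Lemma 4.5 to $V_n$, with $P_v$ the point mass at $v$. The result is a private $(n,r_n,\alpha_0/8+r_n)$-aggregator for $V_n$. Since $2(\alpha_0/8+2r_n)\le\alpha_0$, Theorem 4.2 gives $\gamma_n\ge r_nh^2/\mathrm{twr}(Cn)$, a contradiction. □

A particular problem in an expanding space can still be easy. For example, if $\mathcal P$ consists of point masses, a private vote solves it. The following condition rules out such cases.

**Definition 6.2** (Stability under Mixtures). A problem is *stable under mixtures* if $\mathcal P$ is closed under finite mixtures and, for every $\alpha>0$, there is $r>0$ such that for all $t$ and all $P_1,\dots,P_t\in\mathcal P$,
$$\operatorname{diam}\{\theta(P_1),\dots,\theta(P_t)\}\le r\quad\Longrightarrow\quad\mathrm{dist}\Big(\theta\big(\tfrac1t\textstyle\sum_iP_i\big),\theta(P_1)\Big)\le\alpha.$$

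Affine maps $\theta$ into a normed space satisfy this implication with $r=\alpha$. So does the minimizer of an $L$-Lipschitz, $\lambda$-strongly convex expected loss, with $r=\lambda\alpha^2/(2L)$. Indeed, $\theta(P_1)$ has excess risk at most $Lr$ under each $P_i$, and hence under their mixture.

**Theorem 6.3** (Individual Problems). *A problem that is stable under mixtures is privately solvable if and only if it is solvable and $\theta(\mathcal P)$ is non-expanding. In that case Algorithm 1 solves it.*

*Proof.* Suppose the problem is solvable and $\theta(\mathcal P)$ is non-expanding. Fix a dense sequence in $\theta(\mathcal P)$. Replace the output of a $(\gamma,\beta)$-accurate estimator by the first point of this sequence within distance $2\gamma$, or by a fixed point if there is none. This gives a $(3\gamma,\beta)$-accurate estimator with values in $\theta(\mathcal P)$. Now apply Lemma 2.4 and Theorem 3.2 in the space $\theta(\mathcal P)$.

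Conversely, suppose the problem is privately solvable, and fix $\alpha,h\in(0,1)$. Choose $r\le\alpha/8$ as in Definition 6.2 for the error $\alpha/8$. Let $\mathcal A$ be an $(\alpha/8,0.1)$-accurate, $(1/20,1/(100n^2))$-DP estimator on $n$ samples.

Given a finite $V\subseteq\theta(\mathcal P)$, choose $P_v\in\mathcal P$ with $\theta(P_v)=v$ for each $v\in V$. Lemma 4.5 gives a private $(n,r,\alpha/4)$-aggregator for $V$. Since $2(\alpha/4+r)\le\alpha$, Theorem 4.2 shows that every $(\gamma,\alpha,h)$-expander in $V$ has $\gamma\ge rh^2/\mathrm{twr}(Cn)$. This bound does not depend on $V$, so $\theta(\mathcal P)$ is non-expanding. □

### 6.1 Applications

The omitted proofs for this subsection are in Appendix E.

**Query Release.** Let $\mathcal X$ be countable, let $\Delta(\mathcal X)$ be the set of all distributions on $\mathcal X$, and let $\mathcal F\subseteq[0,1]^{\mathcal X}$. *Releasing $\mathcal F$* is the problem of estimating an arbitrary $P\in\Delta(\mathcal X)$ in the distance $d_{\mathcal F}$. By duality, this includes mean estimation over any bounded countable subset of a normed space.

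**Corollary 6.4.** *Releasing $\mathcal F$ is privately solvable if and only if $(\Delta(\mathcal X),d_{\mathcal F})$ is non-expanding.*

Thus non-expansion plays the role for real-valued queries that finite Littlestone dimension plays for binary ones. The criterion refers only to distances, and is preserved by bijections that are uniformly continuous in both directions. Private releasability is therefore invariant under such maps, even when they are nonlinear.

**Property A.** A countable metric space has *bounded geometry* if, for each radius, its balls have uniformly bounded size. Such a space has *Property A* if for all $\gamma,\eta>0$ there are $\alpha<\infty$ and distributions $Q_y$, supported within distance $\alpha$ of $y$, such that $d_{\mathrm{TV}}(Q_y,Q_{y'})\le\eta$ whenever $\mathrm{dist}(y,y')\le\gamma$ [Yu00; HR00]. Applying our results at large scales characterizes this property in terms of privacy.

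**Corollary 6.5.** *A space of bounded geometry has Property A if and only if there is an integer $t$ such that, for every $r$, it has a private $(t,r,\alpha)$-aggregator for some $\alpha<\infty$.*

**Examples.** The following spaces fall on both sides of Theorem 6.1.

1. GMMs with fixed dimension $d$ and fixed number of components $k$ are non-expanding in the distance $\mathrm{dist}_{\mathrm{GMM}}$, by the masking mechanism of [AAL23]. If $k$ is unrestricted, the space is expanding already for $d=1$.
2. A separable normed space is non-expanding if and only if it is finite-dimensional.
3. A separable class of distributions that is learnable in total variation distance is non-expanding in that distance. To mask a distribution, sample from it and run the learner. This is the idea behind [AABKLMS26].
4. Countable weighted trees have $(\gamma,\alpha,\gamma/\alpha)$-roundings for all $0<\gamma<\alpha$, regardless of their size or degree. Nevertheless, there is an expanding space in which every ball of radius $1/4$ is a tree.

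The negative statements in the first two examples reflect high dimension, the usual source of fingerprinting bounds. In the last example, all small balls admit a reduction with the same parameters, and yet the whole space admits none.

## A Standard Facts

**Fact A.1** (Co-area and Cheeger Inequalities). *Let $w$ be a $(\gamma,\alpha,h)$-expander on $V$, with marginal $\pi$ and transition matrix $K$. Let $S\subseteq V$ have diameter at most $\alpha$. Then every $f\ge0$ supported in $S$ satisfies*
$$\mathbb E_{(y,y')\sim w}\big(f(y)-f(y')\big)_+\ge h\,\mathbb E_\pi f.\tag{A.1}$$
*Moreover, $K_S=\mathbf 1_SK\mathbf 1_S$ has norm at most $\sqrt{1-h^2}$ on $L^2(\pi)$.*

*Proof.* The left side of (A.1) equals $\int_0^\infty w(\{f>s\}\times\{f\le s\})\,ds$, and each set $\{f>s\}$ lies in $S$. This gives (A.1).

For the second claim, assume $S\neq\emptyset$. The operator $K_S$ is self-adjoint and has nonnegative entries. Its norm is therefore $\lambda=\langle f,Kf\rangle_\pi$ for some unit vector $f\ge0$ supported in $S$. Applying (A.1) to $f^2$, and using symmetry and Cauchy–Schwarz, we get
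$$2h\le\mathbb E_w|f(y)^2-f(y')^2|\le\sqrt{\mathbb E_w(f(y)-f(y'))^2\cdot\mathbb E_w(f(y)+f(y'))^2}=2\sqrt{1-\lambda^2}.\qquad\square$$

**Fact A.2** (Truncated Laplace Noise [GDGK20]). *Let $\varepsilon>0$, $\delta\in(0,1/2)$ and $L=\frac1\varepsilon\ln(1+\frac{e^\varepsilon-1}{2\delta})$. There is a random variable $\xi\in[-L,L]$ such that $c+\xi$ and $c'+\xi$ are $(\varepsilon,\delta)$-indistinguishable whenever $|c-c'|\le1$.*

**Fact A.3** ([CLNSS23]). *There is a $(0.1,\delta)$-DP algorithm that finds an interior point of $\log^*N\cdot\mathrm{polylog}((\log^*N)/\delta)$ inputs from $[N]$ with probability at least $0.95$.*

**Fact A.4** ([ABCH97]). *Say that $\mathcal F\subseteq[0,1]^{\mathcal X}$ $\sigma$-shatters $x_1,\dots,x_m$ if there are numbers $s_i$ such that, for every $e\in\{\pm1\}^m$, some $f\in\mathcal F$ has $e_i(f(x_i)-s_i)\ge\sigma$ for all $i$. Suppose that for each $\sigma>0$ the $\sigma$-shattered sets have bounded size. Then the empirical distribution converges to $P$ in $d_{\mathcal F}$ in probability, uniformly over $P$.*

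**Fact A.5** (Hamming Cube). *At least $|S|(m-\log_2|S|)$ edges leave any nonempty $S\subseteq\{0,1\}^m$. A Hamming ball of radius $m/10$ has at most $2^{m/2}$ points.*

## B Missing Proofs from Section 2

### B.1 Proof of Lemma 2.2

Let $w$ be the expander, on a finite set $V$. For $y\in V$, let $q_y$ be the density of $\mathcal B(y)$ with respect to a common measure $\nu$. Put
$$f_z(y)=q_y(z)\,\mathbf 1\{\mathrm{dist}(y,z)\le\alpha\}.$$
The support of $f_z$ has diameter at most $2\alpha$, so (A.1) applies to $f_z$. Also,
$$\big(f_z(y)-f_z(y')\big)_+\le\big(q_y(z)-q_{y'}(z)\big)_++q_{y'}(z)\,\mathbf 1\{\mathrm{dist}(y',z)>\alpha\}.$$
If $\mathrm{dist}(y,y')\le\gamma$, the integral of the right side over $z$ is at most
$$d_{\mathrm{TV}}(\mathcal B(y),\mathcal B(y'))+\beta\le e^\varepsilon-1+\delta+\beta.$$
On the other hand, $\int f_z(y)\,d\nu(z)\ge1-\beta$ for every $y$. Integrating (A.1) over $z$ proves the lemma. □

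### B.2 Proof of Lemma 2.4

Call a partition *admissible* if its parts have diameter at most $\alpha$. Call a pair of points *close* if their distance is at most $3\gamma$.

**Finite sets.** Let $V\subseteq\mathcal Y$ be finite, and let $w$ be a symmetric distribution on its close pairs. We construct an admissible partition greedily, starting from $U_1=V$.

If $w(U_j\times U_j)=0$, split $U_j$ into singletons and stop. Otherwise, $w$ conditioned on $U_j\times U_j$ is not a $(3\gamma,\alpha,h)$-expander. So there is a nonempty $S_j\subseteq U_j$ of diameter at most $\alpha$ with
$$w\big(S_j\times(U_j\setminus S_j)\big)<h\,w(S_j\times U_j).$$
Make $S_j$ a part, and set $U_{j+1}=U_j\setminus S_j$.

The sets $S_j\times U_j$ are disjoint. The separated pairs therefore have total mass
$$2\sum_jw(S_j\times U_{j+1})\le2h\sum_jw(S_j\times U_j)\le2h.$$
Since $w$ was arbitrary, the minimax theorem gives a random admissible partition of $V$ that separates each close pair with probability at most $2h$.

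**The whole space.** Let $v_1,v_2,\dots$ enumerate a countable dense set. For each $k$, partition its first $k$ points as above and leave the others as singletons. Viewed as equivalence relations, the admissible partitions form a closed subset of the compact space $\{0,1\}^{\mathbb N\times\mathbb N}$. So a subsequence of the laws converges weakly to the law of a random admissible partition. The event that a given pair is separated is both open and closed. The limit therefore separates each close pair with probability at most $2h$.

For $y\in\mathcal Y$, let $v(y)$ be the first $v_i$ within distance $\gamma$ of $y$. Let $\rho(y)$ be the first element of the part containing $v(y)$. This map is jointly measurable, and $\mathrm{dist}(\rho(y),y)\le\alpha+\gamma$. If $\mathrm{dist}(y,y')\le\gamma$, then $v(y)$ and $v(y')$ are close, so $\mathbb P[\rho(y)\ne\rho(y')]\le2h$. □

## C Missing Proofs from Sections 3 and 4

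### C.1 Proof of Lemma 3.1

Take $L$ and $\xi$ from Fact A.2, and put $t_0=\lceil8L\rceil+5$. Let $z$ be a most frequent input and let $c$ be its multiplicity. Return $z$ if $c+\xi>t/2+1+L$, and return $\bot$ otherwise. If $c\ge3t/4$, the test always passes, because $t/4>1+2L$.

Consider two neighbouring inputs. Their values of $c$ differ by at most one. If both values are at most $t/2+1$, both outputs are $\bot$. Otherwise the same $z$ has a strict majority in both inputs. Both outputs are then the same function of $c+\xi$, and Fact A.2 applies. □

### C.2 Proof of Lemma 4.5

Write $\varepsilon=1/20$ and $\delta=1/(100n^2)$. Neighbouring inputs of $\mathcal M$ give mixtures $\mu,\mu'$ with $\mu-\mu'=(P-P')/n$ for two distributions $P,P'$. Fix an event $E$. We change the laws of the $n$ samples from $\mu$ to $\mu'$, one sample at a time.

At a given step, let $\varphi(x)$ be the probability of $E$ when the sample being changed equals $x$. Privacy of $\mathcal A$ gives $\sup\varphi\le e^\varepsilon\inf\varphi+\delta$. Hence
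$$\mathbb E_\mu\varphi-\mathbb E_{\mu'}\varphi\le\frac{\sup\varphi-\inf\varphi}{n}\le\frac{(e^\varepsilon-1)\,\mathbb E_{\mu'}\varphi+\delta}{n}.$$
Since $e^\varepsilon-1\le0.1$, we get $\mathbb E_\mu\varphi\le e^{0.1/n}\,\mathbb E_{\mu'}\varphi+\delta/n$. Chaining the $n$ steps shows that $\mathcal M$ is $(0.1,e^{0.1}\delta)$-DP, and $e^{0.1}\delta\le1/(50n^2)$. □

## D Proof of Theorem 5.1

### D.1 The Lower Bounds

A set $S$ of diameter at most $10r$ lies in a ball of radius $10r$. By the girth assumption, it induces a forest. If $G$ is 3-regular, at least $3|S|-2|S|=|S|$ edges therefore leave $S$. So the uniform distribution on directed edges is a $(1,10r,1/3)$-expander.

Lemma 2.2 excludes a $(1,5r,1/4)$-rounding. For any private $(t,r,r)$-aggregator, Theorem 4.2 gives $\mathrm{twr}(Ct)\ge r/9$. This proves the second item.

### D.2 Central Subtrees

Call a tuple $u$ of vertices *tight* if it has diameter at most $r$. The ball of radius $r$ around $u_1$ induces a tree, whose distances agree with those of $G$. For tight $u$, the union $H(u)$ of the shortest paths between its entries is therefore a tree of diameter at most $r$.

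For $v\in H(u)$, let $\mathrm{dep}_u(v)$ be one minus the largest fraction of the entries of $u$ that lie in one component of $H(u)-v$. If there is no component, this fraction is zero. Set $\mathrm{dep}_u=0$ outside $H(u)$, and put $D_u(p)=\{v:\mathrm{dep}_u(v)\ge p\}$.

**Lemma D.1.** *For $0<p\le1/2$, the set $D_u(p)$ is a nonempty subtree. At most $1+s/p$ of its vertices lie within distance $s$ of any $c\in D_u(p)$.*

*Proof.* A weighted centroid of $H(u)$ has depth at least $1/2$, so $D_u(p)$ is nonempty.

Suppose $v$ lies strictly between $v_1,v_2\in D_u(p)$. Each component of $H(u)-v$ misses some $v_i$, and so lies in a component of $H(u)-v_i$. Thus $v\in D_u(p)$, and $D_u(p)$ is a subtree.

Let $v$ be a leaf of $D_u(p)$, with neighbour $v'$ in $D_u(p)$. The side of the edge $vv'$ that contains $v$ holds at least a $p$ fraction of the entries. These sides are disjoint for distinct leaves, so there are at most $1/p$ leaves. The bound follows because $D_u(p)$ is the union of the paths from $c$ to its leaves. □

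### D.3 The Aggregator

Put $\varepsilon=0.1$, $\delta=1/(50t^2)$ and $g=\lceil200\ln(400t^2)\rceil$. Let $k_1$ be the number of inputs needed in Fact A.3 for the domain $[5r]$, and let $k_2=t_0(\varepsilon/100,\delta/100)$. We can choose $t=\log^*r\cdot\mathrm{polylog}(\log^*r)$ so that $t\ge(k_1+k_2)g$.

---
**Algorithm 2** Aggregation in a Graph of Large Girth

**Input:** Vertices $y=(y_1,\dots,y_t)$.

1. Choose $k_1+k_2$ disjoint groups of $g$ indices uniformly at random.
2. Each of the first $k_1$ groups $u$ reports $|D_u(0.3)|$, or $1$ if it is not tight. Let $\Lambda\in[5r]$ be a private interior point of the reports.
3. Each remaining group $u$ picks $c_u\in D_u(0.5)$ and sets $T_u=\{v\in D_u(0.2):\mathrm{dist}(v,c_u)\le\Lambda\}$. If $u$ is not tight, $T_u$ is a fixed singleton.
4. Repeat 100 times: draw a uniformly random ordering of the vertices of $G$, and run $\mathrm{Maj}_{\varepsilon/100,\delta/100}$ on the first elements of the sets $T_u$.
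5. Return the first answer other than $\bot$, or a fixed vertex if there is none.

---

By Lemma D.1, the reports in Line 2 lie in $[5r]$.

**Proof of privacy.** Fix the groups. Each input belongs to at most one group. Line 2 is $(\varepsilon,\delta)$-DP with respect to the first $k_1$ groups. For every $\Lambda$, Line 4 is $(\varepsilon,\delta)$-DP with respect to the other groups, by basic composition. So the algorithm is $(\varepsilon,\delta)$-DP.

**Proof of utility.** Suppose $y$ is tight. For each group $u$ we have $H(u)\subseteq H(y)$. For every $v\in H(y)$, the value $\mathrm{dep}_u(v)$ is unchanged if it is computed from the components of $H(y)-v$. Each such component is one side of an edge of $H(y)$.

The edges of $H(y)$ split the $t$ indices in at most $2t$ distinct ways. To see this, suppress the vertices of degree two that are not inputs. Apply Hoeffding's inequality for sampling without replacement to each group and each split. Except with probability $4t^2e^{-g/200}\le0.01$, we get $|\mathrm{dep}_u-\mathrm{dep}_y|\le0.05$ everywhere, for all groups $u$. Hence, for $p>0.05$,
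$$D_y(p+0.05)\subseteq D_u(p)\subseteq D_y(p-0.05).$$

Assume that this holds and that Line 2 succeeds. Then $|D_y(0.35)|\le\Lambda\le|D_y(0.25)|$. So there is a subtree $U$ with exactly $\Lambda$ vertices such that
$$D_y(0.35)\subseteq U\subseteq D_y(0.25).$$
Fix $c\in U$ and put $T^*=\{v\in D_y(0.15):\mathrm{dist}(v,c)\le2\Lambda\}$.

Every $c_u$ lies in $D_y(0.45)\subseteq U$, and $U$ has diameter less than $\Lambda$. It follows that $U\subseteq T_u\subseteq T^*$ for every group in Line 3. By Lemma D.1, $|T^*|\le1+2\Lambda/0.15\le15\Lambda$.

In each repetition, the first element of $T^*$ lies in $U$ with probability at least $1/15$. When it does, all groups vote for it, and $\mathrm{Maj}$ returns it. The total failure probability is at most $0.01+0.05+(14/15)^{100}<0.1$. Any vertex returned by $\mathrm{Maj}$ lies in $H(y)$, and is therefore within distance $r$ of $y_1$. □

## E Missing Proofs from Section 6

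We write $\mathrm{ham}(b,b')$ for the fraction of coordinates in which $b,b'\in\{0,1\}^m$ differ.

**Lemma E.1.** *Suppose there is $\sigma>0$ such that, for every $m$, some map $\phi\colon\{0,1\}^m\to\mathcal Y$ satisfies*
$$\sigma\,\mathrm{ham}(b,b')\le\mathrm{dist}(\phi(b),\phi(b'))\le\sqrt{\mathrm{ham}(b,b')}.$$
*Then $\mathcal Y$ is expanding.*

*Proof.* The preimage of a set of diameter at most $\sigma/10$ lies in a Hamming ball of radius $m/10$. By Fact A.5, the image of a uniformly random directed edge of the cube is a $(1/\sqrt m,\sigma/10,1/2)$-expander. □

### E.1 Proof of Corollary 6.4

The space is separable because $d_{\mathcal F}\le d_{\mathrm{TV}}$ and $\mathcal X$ is countable. The problem is stable under mixtures. By Theorem 6.3, it suffices to show that if the problem is not solvable, then the space is expanding.

In that case Fact A.4 gives $\sigma>0$ such that, for every $m$, some points $x_1,\dots,x_{2m}$ are $\sigma$-shattered. For $b\in\{0,1\}^m$, let $P_b$ be uniform on $\{x_{2i-b_i}:i\in[m]\}$. Then $d_{\mathcal F}(P_b,P_{b'})\le\mathrm{ham}(b,b')$.

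Let $f$ realize the sign pattern that is positive exactly on the support of $P_b$, and let $f'$ realize the opposite pattern. Then
$$\mathbb E_{P_b}(f-f')-\mathbb E_{P_{b'}}(f-f')\ge4\sigma\,\mathrm{ham}(b,b').$$
Hence $d_{\mathcal F}(P_b,P_{b'})\ge2\sigma\,\mathrm{ham}(b,b')$, and Lemma E.1 applies. □

### E.2 Proof of Corollary 6.5

Suppose the aggregators exist. Given $\gamma$ and $\eta\in(0,1)$, apply Corollary 4.4 with $r=13\gamma\,\mathrm{twr}(Ct)/\eta^2$, and let $Q_y$ be the law of $\rho(y)$. This gives Property A.

Conversely, suppose Property A holds, and fix $r$. For some $\alpha$ there is an $(\alpha,0)$-concentrated $(3r,0,0.005)$-masking mechanism. By Lemma 2.2 there is no $(3r,2\alpha,0.01)$-expander. Lemma 2.4 then gives an $(r,2\alpha+r,0.02)$-rounding $\rho$.

Fix an absolute constant $t$ with $t\ge t_0(0.1,1/(50t^2))$, and apply $\mathrm{Maj}_{0.1,\,1/(50t^2)}$ to $\rho(y_1),\dots,\rho(y_t)$. If the inputs have diameter at most $r$, Markov's inequality shows that the output is $\rho(y_1)$ with probability at least $0.92$. □

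### E.3 The Examples

**GMMs.** The distance $\mathrm{dist}_{\mathrm{GMM}}$ is the minimum, over matchings of the components, of the largest discrepancy in weight or in total variation distance. We put mixtures with different numbers of components at distance $1$.

Enumerate $\{0,1\}^m$ as $c_1,\dots,c_k$. Map $b$ to the uniform mixture of the Gaussians $\mathcal N(10j+\mathrm{ham}(b,c_j),1)$ for $j\in[k]$. The identity is the best matching between two such mixtures, and its largest shift of a mean is $s=\mathrm{ham}(b,b')$. Since $s/3\le d_{\mathrm{TV}}(\mathcal N(0,1),\mathcal N(s,1))\le s/2$ for $s\in[0,1]$, Lemma E.1 applies.

**Normed spaces.** In finite dimension, adding a small Gaussian vector is a masking mechanism. In infinite dimension, Dvoretzky's theorem gives, for every $m$, a linear map $T$ on $\mathbb R^m$ with $\frac12\|x\|_2\le\|Tx\|\le\|x\|_2$. Apply Lemma E.1 to $b\mapsto Tb/\sqrt m$.

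**Learnable classes.** As in the proof of Theorem 6.3, we may assume that an $(\alpha,\beta)$-accurate learner on $m$ samples outputs members of the class. Running it on a sample from $P$ defines an $(\alpha,\beta)$-concentrated $(\gamma,0,m\gamma)$-masking mechanism, because $d_{\mathrm{TV}}(P^m,Q^m)\le m\,d_{\mathrm{TV}}(P,Q)$.

**Trees.** Root the tree, and choose $s$ uniformly from $[0,\alpha)$. Delete every edge that crosses a depth in $s+\alpha\mathbb Z$, and map each vertex to the top vertex of its component. Each vertex moves by at most $\alpha$. The depths along a path of length $\gamma$ fill an interval of length at most $\gamma$, so the path is cut with probability at most $\gamma/\alpha$.

For the expanding example, take for each $r\in\mathbb N$ a finite connected 3-regular graph of girth greater than $30r$, with edges of length $1/r$. Truncate distances at $1$, and put different graphs at distance $1$. Every ball of radius $1/4$ is a tree. By the argument of Appendix D.1, the $r$-th graph is a $(1/r,1/2,1/3)$-expander, so the space is expanding. □
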